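# How Fast Can an Online Classifier Recover?

Claude

*Autonomous unpublished manuscript*

## Abstract

Orabona and Crammer designed NAROW so that a second order classifier could recover from a misleading prefix of the data. We ask how many mistakes recovery takes. On a fixed finite set of instances, after $n$ examples, AROW can need $\Omega(n)$ mistakes and the second order Perceptron $\Omega(\sqrt n)$, while NAROW needs $O(1)$. On the unit disc, however, no deterministic classifier with a Perceptron-like mistake bound recovers at bounded cost, and we determine the optimal cost. On a stretch of data with margin $\gamma$ it is $(\frac12+o(1))\log_{1+\gamma}n$ for classifiers that predict with a hyperplane, and $(\frac12+o(1))\log_2 n$ for unrestricted ones. We also find the exact constants for noisy stretches. Finally, we give a parameter-free algorithm that recovers at the optimal order for all margins at once, and only adds 1 under the square root in the Perceptron's bound.

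## 1 Introduction

Online classifiers are usually judged by relative mistake bounds, which compare their mistakes with the hinge loss of a fixed hyperplane over the whole sequence. Such a bound does not say when the mistakes occur. A classifier can satisfy it and still err for a long time on examples that are easy to separate, because of what it saw before them.

Orabona and Crammer [17] pointed out this weakness in the second order Perceptron (SOP) [4] and in AROW [7]. A prefix can give a feature both a wrong weight and a small learning rate. Their remedy, NAROW, limits the growth of the second order matrix. They supported it with simulations on maliciously ordered data, but their bounds concern only the whole sequence.

In this paper we study recovery itself. *If a classifier must keep a relative mistake bound, how many mistakes can it be forced to make on an interval that is separable with margin $\gamma$?* The table gives our answers for sequences of length $n$, with $\gamma\le1/3$, the dimension $d\ge2$ and the parameters of the existing algorithms fixed.

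| Learner | Fixed finite instance set (worst case) | Unit ball |
|---|---|---|
| AROW | $\Theta(n)$ | $\Theta(n)$ |
| SOP | $\Omega(\sqrt n)$ | $\Omega(\sqrt n)$ |
| NAROW | $O(1)$ | $\Theta(\sqrt n)$ |
| Best linear learner | | $(\frac12+o(1))\log_{1+\gamma}n$ |
| Best deterministic learner | | $(\frac12+o(1))\log_2 n$ |

The last two rows are the main result. They show that predicting with a hyperplane slows recovery by a factor of order $1/\gamma$, although the comparators are themselves hyperplanes.

Shifting bounds [3, 11] control the total loss against a moving comparator. Guarantees for every interval come from strongly adaptive algorithms [10, 12]. Run on the mistake rounds, their standard bound gives $O(\gamma^{-2}\log n)$ mistakes on a separable interval. When $\gamma$ is known, small-loss versions come closer to our order of magnitude for linear learners, but they neither give its constant nor preserve the bound of a given classifier.

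Trade-offs between guarantees at different time scales were studied for experts in [13]. The closest lower bound we know is due to Aggarwal [1]: with noisy gradients, small regret over the whole horizon forces an extra logarithmic factor on some interval. Regret lower bounds do not imply mistake lower bounds, since correct predictions can incur hinge loss.

Our constants have the form of Lorden's formula for the delay of statistical change detection [15], although our setting has no randomness. Our algorithm borrows betting from [18], the addition of predictions from [8], and the idea of predicting so that a gambler cannot profit from [20]. Its wealth recursion is that of the Shiryaev–Roberts statistic and of e-detectors [19]. Our adversary uses the binomial replication of an option [6].

## 2 Recovery in Online Classification

In each round a deterministic learner receives $x_t\in\mathbb R^d$ with $\|x_t\|\le1$, predicts a label, and observes $y_t\in\{-1,+1\}$. We write $z_t=y_tx_t$ and $\ell_t(u)=(1-u^\top z_t)_+$. For an interval $I$ of rounds, $M_I$ is the number of mistakes in $I$ and $L_I(u)=\sum_{t\in I}\ell_t(u)$. We omit $I$ for the whole sequence.

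A learner is *linear* if it predicts $\operatorname{sign}(w_t^\top x_t)$ with $w_t$ determined by the past. We set $\operatorname{sign}(0)=+1$. Against such a learner, any $z$ in the unit ball with $w_t^\top z\le0$ can be made a mistake, by presenting $x_t=-z$ and $y_t=-1$.

We compare two quantities, each a supremum over sequences of at most $n$ examples.

- The *excess* $E_n$ is the largest value of $M-L(u)$ with $\|u\|\le1$. The Perceptron satisfies $M\le L(u)+\|u\|\sqrt M$, so it has $E_n\le\sqrt n$.
- The *recovery cost* $\mathrm{Rec}_n(U,\nu)$, for $0\le\nu<1$, is the largest $M_I$ over intervals such that $L_I(u)\le\nu M_I$ for some $\|u\|\le U$. The case $\nu=0$ is that of intervals separable with margin $\gamma=1/U$.

Recovery alone is easy. A Perceptron restarted after every $\lfloor U^2\rfloor+1$ mistakes has $\mathrm{Rec}_n(U,0)=O(U^2)$. The question is what remains possible when the excess must be sublinear.

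We write $\mathrm{KL}(q\|p)=q\ln\frac qp+(1-q)\ln\frac{1-q}{1-p}$, with $0\ln0=0$.

## 3 A General Algorithm and a General Adversary

We start from the conservative algorithm of [17] with potentials $\frac12u^\top A_tu$, and add to its score the side bets of a set of *bettors*. Each bettor tracks a hyperplane that fits the recent mistakes. If the classifier keeps erring where this hyperplane is right, the bettor's wealth grows exponentially until it controls the prediction.

The bets pass through a function $\psi$, which is either the identity or clipping to $[-1,1]$. Bettor $j$ has a radius $U_j\ge1$, a step size $\eta_j>0$, seeds $\sigma_{j,t}\ge0$, and a stake $0<\lambda_j<1/\Gamma_j$. Here $\Gamma_j=U_j$ for the identity and $\Gamma_j=1$ for clipping. A bettor is not run until its first positive seed. In Fig. 1 and in its analysis, $t$ counts mistakes.

> **Input:** $\psi$, the bettors, and matrices $I\preceq A_1\preceq A_2\preceq\cdots$
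>
> **Initialize:** $t=1$, $\theta=0$, $\phi_j=0$, $W_j=\sigma_{j,1}$
>
> **In each round:** receive $x$, predict $\operatorname{sign}\big(\theta^\top A_t^{-1}x+\sum_j\lambda_jW_j\,\psi(\phi_j^\top x)\big)$, and receive $y$.
>
> **On a mistake,** with $z=yx$:
> 1. Set $\theta\leftarrow\theta+z$.
> 2. For each $j$, set $W_j\leftarrow W_j\big(1+\lambda_j\psi(\phi_j^\top z)\big)+\sigma_{j,t+1}$.
> 3. For each $j$ with $\phi_j^\top z<1$, replace $\phi_j$ by the projection of $\phi_j+\eta_jz$ on the ball of radius $U_j$.
> 4. Set $t\leftarrow t+1$.

**Figure 1:** Classification with side bets.

The matrix $A_t$ may depend on the current instance, as in SOP and NAROW, in which case we retain its value at the $t$-th mistake. If it does not, and $\psi$ is the identity, the learner is linear.

Let $\theta_t,\phi_{j,t},W_{j,t}$ be the values used at the $t$-th mistake. Let $W'_{j,t}=W_{j,t}(1+\lambda_j\psi(\phi_{j,t}^\top z_t))$ be the wealth after that bet. Proofs of all numbered statements are in the Appendix.

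**Lemma 1.** *(a) For every $t$ we have $\sum_j(W'_{j,t}-W_{j,t})\le\|\theta_t\|$. Moreover, let*
$$Q_M=\sum_{t\le M}\Big(z_t^\top A_t^{-1}z_t+2\sum_j\sigma_{j,t}\Big).$$
*Then $\theta_{M+1}^\top A_M^{-1}\theta_{M+1}\le Q_M$, and $M\le L(u)+\sqrt{u^\top A_Mu}\,\sqrt{Q_M}$ for every $u$.*

*(b) Fix a bettor and drop its index. Let $t_0,\dots,t_1$ be $k$ successive mistakes, with $W_{t_0}>0$. Put $\mu_t=\min\{\psi(\phi_t^\top z_t),1\}\in[-\Gamma,1]$. Then, for every $\|u\|\le U$,*
$$\sum_{t=t_0}^{t_1}\ln(1+\lambda\mu_t)\le\ln\frac{W'_{t_1}}{W_{t_0}},\qquad \sum_{t=t_0}^{t_1}(1-\mu_t)\le\sum_{t=t_0}^{t_1}\ell_t(u)+\frac{2U^2}\eta+\frac{\eta k}2 .\tag{1}$$

Thus the bound for the whole sequence pays only for the seeds, however large the bets become.

### 3.1 Forcing a slow recovery

Consider a learner that never lets a run of mistakes with $z_{t,1}>0$ reach length $k$. An adversary can bet on the end of the run in the second coordinate, doubling the bet each time the run continues. Every run then moves $\sum_tz_t$ by about $2^{-k}$ in a fixed direction, and the excess grows linearly. The next lemma extends this argument to noisy runs. Against a linear learner it also allows uneven odds, because a hyperplane cannot exclude both a short step forward and a long step back along the same line.

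**Lemma 2.** *Let $d\ge2$, $1\le k\le n$, $m>0$, and $c,s>0$ with $c^2+s^2=1$. Let $p=1/2$, or let $p$ be any number in $(0,1/2]$ if the learner is linear. Suppose that, for $N\sim\mathrm{Bin}(k,p)$,*
$$s\,\lfloor n/k\rfloor\;\mathbb E(m-N)_+>E_n.\tag{2}$$
*Then some sequence of at most $n$ examples contains an interval $I$ of $k$ rounds, all mistakes, on which a vector $u$ of norm $\frac{1-p}{cp}$ has $L_I(u)=i/p$ for an integer $i<m$.*

Taking $m=1$, $p=1/2$ and $c=1/U$ already shows that $E_n=o(n)$ implies $\mathrm{Rec}_n(U,0)\to\infty$, for every $U>1$.

## 4 Recovery of Existing Algorithms

We use the formulations of [17]. Starting from $A=I$ and $\theta=0$, each algorithm predicts with $w=(A+xx^\top/r)^{-1}\theta$. An update adds $z$ to $\theta$ and $xx^\top/r$ to $A$. SOP updates on mistakes, and AROW and NAROW update when $w^\top z<1$. For SOP and AROW, $r>0$ is constant. For NAROW, with $\chi=x^\top A^{-1}x$ and a parameter $b>0$, we have $r=\chi/(b\chi-1)$ if $b\chi>1$ and $r=\infty$ otherwise. All three are linear learners, since $w^\top x$ has the sign of $\theta^\top A^{-1}x$.

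### 4.1 AROW and SOP

For AROW, present one unit vector $n$ times and identify its span with $\mathbb R$. Use the label $+1$ if this causes an update, and $-1$ otherwise. Then every round is an update. If round $t$ is the last with label $-1$, then $\theta_t\ge1+t/r$, so $\theta_{n+1}\ge t/r+n-t$. If there is no such round, $\theta_{n+1}=n$. Repeating the label $-1$ now costs at least $n\min\{1,1/r\}$ mistakes on an interval with margin 1.

For SOP we use five vectors in the plane, and describe $\tilde z=3z$. Let $n$ be odd. The prefix alternates $e_1,-e_1$ for $n-1$ rounds and ends with $-e_2$. Each of these rounds is made a mistake as in Section 2. The suffix alternates $(1,2)$ and $(1,-2)$, so it has margin $1/3$. After $j$ mistakes in the suffix,
$$3\theta=\big(j,-(-1)^j\big),\qquad 9rA=\begin{pmatrix}9r+n-1+j&1-(-1)^j\\1-(-1)^j&9r+1+4j\end{pmatrix}.$$
The next vector is $\tilde z=(1,2(-1)^j)$, and
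$$(3\theta)^\top\operatorname{adj}(9rA)\,\tilde z\le4j^2+(9r+3)j-2(n-1).$$
Hence the mistakes continue for at least $(1-o(1))\sqrt{n/2}$ rounds.

### 4.2 NAROW

The Perceptron cycling theorem [2] says that the Perceptron's weights stay bounded on a finite set of instances; see [9] for recent quantitative work on the Euclidean greedy rule. To treat NAROW we need a version for time-varying potentials.

**Theorem 1.** *Let $Z$ be a finite subset of the unit ball. Let $f_1\le f_2\le\cdots$ be 1-strongly convex functions on $\mathbb R^d$, with $\kappa$-Lipschitz gradients and $\min f_t=f_t(0)=0$. Suppose that $\theta_1=0$ and $\theta_{t+1}=\theta_t+z_t$, where $z_t\in Z$ and $z_t^\top\nabla f_t^*(\theta_t)\le1$. Then $\|\theta_t\|\le C$ for all $t$, with $C$ depending only on $Z$ and $\kappa$.*

The hypothesis holds for NAROW by a comparison of trace and determinant, of the kind used for streaming ellipsoids in [16]. When $A$ changes, its determinant is multiplied by $b\chi$, and its trace grows by at most $b-1/\chi\le b\ln(b\chi)$. So $a=\operatorname{tr}(A)/d$ satisfies
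$$a-1\le\tfrac bd\ln\det A\le b\ln a\le2b(\sqrt a-1).$$
Therefore $A\preceq\kappa I$ with $\kappa=d\max\{1,4b^2\}$.

Now apply Theorem 1 to the update rounds, and sum $1\le\ell_t(u)+u^\top z_t$ over the updates in an interval $I$. On a finite instance set NAROW satisfies
$$M_I\le L_I(u)+2C\|u\|\qquad\text{for all }I\text{ and }u.$$
This proves, for finite instance sets, the advantage over AROW hypothesized in [17].

The bound does not extend to the disc. Present $n$ instances of norm $\rho=\min\{1,b^{-1/2}\}$, each orthogonal to the current $\theta$. Then $A=I$ and $\|\theta\|=\rho\sqrt n$. Repeating the instance $\gamma\theta/\|\theta\|$ with label $-1$ costs at least $\rho\sqrt n/\gamma$ mistakes. This order is tight. Each update increases $\theta^\top A^{-1}\theta$ by at most 3, so $\|\theta\|\le\sqrt{3\kappa n}$ throughout any $n$ rounds, and the same summation applies.

## 5 New Algorithms with Optimal Recovery

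Our main result gives the trade-off between excess and recovery cost, including the leading constant.

**Theorem 2.** *Fix $d\ge2$, $U>1$, $\nu\in[0,1)$ and $\alpha\in[\frac12,1)$. As $n\to\infty$, the least value of $\mathrm{Rec}_n(U,\nu)$ among learners with $E_n\le2n^\alpha$ is*
$$(1+o(1))\,\frac{(1-\alpha)\ln n}{\mathrm{KL}(\nu p\,\|\,p)},\qquad p=\begin{cases}\frac1{1+U}&\text{for linear learners,}\\[2pt]\frac12&\text{for all deterministic learners.}\end{cases}$$
*Both values are attained by the algorithm of Fig. 1 with $A_t=I$ and one bettor, in $O(d)$ time per round.*

For $\nu=0$ and $U=1/\gamma$, the two denominators are $\ln(1+\gamma)$ and $\ln2$. With $\alpha=1/2$ this gives the last two rows of the table.

The bettor in Theorem 2 is tuned using $n,U,\nu$ and $\alpha$. A grid of bettors removes all tuning. For integers $0\le i\le j$ and $1\le l\le j+1$, take a bettor with radius $2^i$, step size $2^{i-j}$, and stake determined by $\lambda\Gamma=2^{-l}$. Its seed is $1/(4t^5)$ for $t\ge2^j$, and zero before. Bettors with the same $(i,j)$ share a hyperplane, so the grid adds $O(d\log^2n+\log^3n)$ time per round.

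**Theorem 3.** *With this grid, the algorithm of Fig. 1 satisfies, for every $u$,*
$$M\le L(u)+\sqrt{u^\top A_Mu}\,\sqrt{1+\sum_{t\le M}z_t^\top A_t^{-1}z_t}.\tag{3}$$
*Moreover, let $I$ be an interval, let $n\ge1$ bound the number of mistakes up to its end, and let $U=\max\{1,\|u\|\}$. Then*
$$M_I\le L_I(u)+7U\sqrt{M_I}+\begin{cases}12\sqrt{UM_I\ln 2n}&\text{if $\psi$ is the identity,}\\8\sqrt{M_I\ln 2n}&\text{if $\psi$ is clipping.}\end{cases}\tag{4}$$

Without the added 1, inequality (3) is the conservative case of Corollary 2 of [17], after its non-positive terms are dropped. The matrices can be those of SOP, NAROW or diagonal AROW, and (4) holds whichever is used. For $A_t=I$, inequality (3) gives $M\le L(u)+\|u\|\sqrt{M+1}$.

Both forms of (4) are optimal up to constants, also when $U$ and $M_I$ grow with $n$.

**Theorem 4.** *For $C>0$ and $\delta\in(0,1)$ there are $c_0>0$ and $n_0$ such that the following holds for all $n\ge n_0$, all $U\ge2$, and every learner with $E_n\le C\sqrt n$. Put $\Gamma=U$ if the learner is linear, and $\Gamma=1$ otherwise.*

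*(a) If $1\le k\le n^{1-\delta}$ and $d\ge\max\{2,k\}$, then some sequence of at most $n$ examples has an interval with $M_I=k$ and a vector $\|u\|\le U$ such that*
$$M_I-L_I(u)\ge c_0\min\Big\{k,\sqrt{k(U^2+\Gamma\ln n)}\Big\}.$$

*(b) If $d\ge U^2$, then $\mathrm{Rec}_n(U,0)\ge c_0\min\{n,\;U^2+\Gamma\ln n\}$.*

In high dimension and for $n^{-1/2}\le\gamma\le1/2$, the optimal cost of recovery at margin $\gamma$ is therefore $\Theta(\gamma^{-2}+\gamma^{-1}\ln n)$ for linear learners and $\Theta(\gamma^{-2}+\ln n)$ in general.

## 6 Conclusion

Bounding the second order matrix gives NAROW a recovery cost independent of the past on finite instance sets. On general data no deterministic learner with sublinear excess has this property. The optimal cost under a Perceptron-like bound is logarithmic, and side bets attain it. Our results are worst-case and concern deterministic learners, and we have not tested the algorithms empirically. The constant obtained in Theorem 1 is very large, and its true size for sparse binary features remains open.

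## A Appendix

*Proof of Lemma 1.* Let $w_t=A_t^{-1}\theta_t$. Since $\psi$ is odd and round $t$ is a mistake,
$$w_t^\top z_t+\sum_j(W'_{j,t}-W_{j,t})\le0.$$
The first claim follows from $\|w_t\|\le\|\theta_t\|$. Wealth is nonnegative and $W_{j,t+1}=W'_{j,t}+\sigma_{j,t+1}$, so summing gives $\sum_{t\le M}w_t^\top z_t\le\sum_{t\le M}\sum_j\sigma_{j,t}$. With $A_0=I$ we also have
$$\theta_{t+1}^\top A_t^{-1}\theta_{t+1}\le\theta_t^\top A_{t-1}^{-1}\theta_t+2w_t^\top z_t+z_t^\top A_t^{-1}z_t.$$
Summing yields the bound $Q_M$. Finally, $M-L(u)\le u^\top\theta_{M+1}$, and Cauchy–Schwarz completes (a).

The first inequality in (1) follows from $W_{t+1}\ge W'_t\ge W_t(1+\lambda\mu_t)$. For the second, note that $1-\mu_t\le\ell_t(\phi_t)$. Step 3 is projected subgradient descent [21], so
$$\ell_t(\phi_t)-\ell_t(u)\le\frac{\|\phi_t-u\|^2-\|\phi_{t+1}-u\|^2}{2\eta}+\frac\eta2 .$$
Sum this and use $\|\phi_{t_0}-u\|\le2U$. ∎

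*Proof of Lemma 2.* Define $V_j(i)=\mathbb E(m-i-N_{k-j})_+$, where $N_{k-j}\sim\mathrm{Bin}(k-j,p)$. For $j<k$, let $\Delta=V_{j+1}(i)-V_{j+1}(i+1)\in[0,1]$. Since $V_j(i)=(1-p)V_{j+1}(i)+pV_{j+1}(i+1)$,
$$V_{j+1}(i+\omega)-V_j(i)=(p-\omega)\Delta\qquad\text{for }\omega\in\{0,1\}.\tag{5}$$

The adversary plays $\lfloor n/k\rfloor$ blocks of $k$ rounds in the first two coordinates. Each round produces a bit $\omega$. Suppose that $j$ rounds of the block have passed and their bits sum to $i$. The next round is a mistake with
$$z=\frac{p-\omega}{1-p}\,g,\qquad g=(c,-s\Delta).$$
Note that $\|z\|\le1$. If $p=1/2$, the two candidates are $\pm g$. The adversary presents $g$ and contradicts the prediction, which determines $\omega$. If the learner is linear, the candidates point in opposite directions, so one has $w^\top z\le0$ and can be made a mistake.

Suppose that the bits of every block sum to at least $m$. Then $V_k$ vanishes at the end of each block. By (5), the second coordinates of the vectors $z$ in a block sum to $sV_0(0)/(1-p)$. Every round is a mistake and $\ell_t(e_2)=1-z_{t,2}$, so
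$$M-L(e_2)=\sum_tz_{t,2}\ge s\lfloor n/k\rfloor V_0(0)>E_n,$$
a contradiction.

Hence the bits of some block $I$ sum to an integer $i<m$. For $u=\frac{1-p}{cp}e_1$ we have $u^\top z=1-\omega/p$, and so $L_I(u)=i/p$. ∎

*Proof of Theorem 1.* The conjugates $g_t=f_t^*$ are nonincreasing in $t$, are $(1/\kappa)$-strongly convex, and have 1-Lipschitz gradients. Put $w_t=\nabla g_t(\theta_t)$ and $D(s,t)=g_s(\theta_s)-g_t(\theta_t)$. The quantity $D$ is additive over adjacent intervals. For $s\le t$, the function $h=g_s-g_t$ is nonnegative with a 2-Lipschitz gradient. Hence $\|\nabla h\|\le2\sqrt h\le h+1$.

We need two estimates. First, with $v=\theta_t-\theta_s$,
$$D(s,t)\ge h(\theta_s)-w_t^\top v+\frac{\|v\|^2}{2\kappa},\qquad\|w_t-w_s\|\le\|v\|+h(\theta_s)+1.$$
Suppose that $v$ lies in a subspace $V$ and that the orthogonal projection of $w_t$ satisfies $\|\Pi_Vw_t\|\le G$. Maximizing over $\|v\|$ gives
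$$\|w_t-w_s\|\le D(s,t)+1+\kappa(G+1)^2/2.\tag{6}$$
Second, with $h=g_t-g_{t+1}$,
$$D(t,t+1)\ge h(\theta_{t+1})-w_t^\top z_t-\tfrac12,\qquad\|w_{t+1}-w_t\|\le h(\theta_{t+1})+2.$$
As $w_t^\top z_t\le1$, we have $-w_t^\top z_t\ge|w_t^\top z_t|-2$. Therefore
$$\|w_{t+1}-w_t\|+|w_t^\top z_t|\le D(t,t+1)+5.\tag{7}$$

We claim that there are constants $F_j\ge0$, depending only on $Z$ and $\kappa$, such that
$$2^{-j}\|w_t-w_s\|\le D(s,t)+F_j\tag{8}$$
whenever $z_s,\dots,z_{t-1}$ span at most $j$ dimensions. The case $j=0$ is (6) with $G=0$.

For the inductive step, write $\varepsilon=2^{1-j}$ and $F=F_{j-1}$, and let the span $V$ have dimension $j$. Split $[s,t)$ greedily into minimal blocks whose vectors span $V$, followed by a remainder of smaller span. For a block $[a,b)$, apply the induction hypothesis to $[a,b-1)$ and (7) to the last step. This gives
$$\varepsilon\|w_b-w_a\|\le D(a,b)+F+5.\tag{9}$$
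The same argument gives $D(i+1,b)\ge-F-5$ for $a\le i<b$. Splitting the block at $i$ and $i+1$, we obtain
$$D(a,b)\ge\varepsilon\|w_i-w_a\|+|w_i^\top z_i|-2F-10\ge\varepsilon|w_a^\top z_i|-2F-10.$$

Since $Z$ is finite, there is $\delta>0$ such that $\max_{z\in Z'}|w^\top z|\ge\delta\|\Pi_{\operatorname{span}Z'}w\|$ for all $w$ and all nonempty $Z'\subseteq Z$. Set $G=(3F+15)/(\varepsilon\delta)$. If $\|\Pi_Vw_a\|>G$, then $D(a,b)\ge F+5$, and (9) becomes
$$\tfrac\varepsilon2\|w_b-w_a\|\le D(a,b).\tag{10}$$

Take the last block with $\|\Pi_Vw_a\|\le G$. Use (6) on $[s,a)$, use (9) on this block, use (10) on all later blocks, and use the induction hypothesis on the remainder. If there is no such block, use (10) on every block. Adding the inequalities proves (8) with $F_j=2F+6+\kappa(G+1)^2/2$.

Finally, $g_1(0)=0$, so (8) gives $\|\theta_t\|^2/(2\kappa)\le g_t(\theta_t)\le F_d$. ∎

*Proof of Theorem 2.* Let $\Gamma=U$ in the linear case and $\Gamma=1$ in the general case, so that $p=1/(1+\Gamma)$. Write $K=\mathrm{KL}(\nu p\|p)>0$.

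*Upper bound.* Use the identity in the linear case and clipping otherwise. Take one bettor of radius $U$, with
$$\eta=(\ln n)^{-1/2},\qquad\sigma_t=\sigma=n^{2\alpha-1},\qquad\lambda=\frac{1-\nu'}\Gamma,\quad\text{where }\nu'=\max\Big\{\nu,\frac1{\ln n}\Big\}.$$
Then $Q_M\le n+2n\sigma\le3n^{2\alpha}$. By Lemma 1(a), $E_n\le2n^\alpha$, and each bet gains at most $2n^\alpha$.

Consider an interval with $k\ge1$ mistakes and $L_I(u)\le\nu k$, where $\|u\|\le U$. As $W_{t_0}\ge\sigma$,
$$W'_{t_1}/W_{t_0}\le1+k(2n^\alpha+\sigma)/\sigma\le4kn^{1-\alpha}.$$
A concave function lies above its chord, so for $\mu\in[-\Gamma,1]$,
$$\ln(1+\lambda\mu)\ge\ln(1+\lambda)-p(1-\mu)\ln\frac{1+\lambda}{\nu'}.$$
Insert this in (1) and use $(1+\lambda)/\nu'\le2\ln n$. We obtain
$$k\big[(1-\nu p)\ln(1+\lambda)+\nu p\ln\nu'\big]\le\ln(4kn^{1-\alpha})+\Big(2U^2\sqrt{\ln n}+\frac k{2\sqrt{\ln n}}\Big)\ln(2\ln n).$$
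Since $1+\lambda\to\frac{1-\nu p}{1-p}$, the bracket tends to $K$. Thus
$$k(K-o(1))\le(1-\alpha+o(1))\ln n+\ln k.$$
As $k\le n$, this first gives $k=O(\ln n)$. Then $\ln k=o(\ln n)$, and the stated bound follows.

*Lower bound.* Fix $\varepsilon\in(0,1)$, and let $s=1/\ln n$ and $c=\sqrt{1-s^2}$. We apply Lemma 2 with parameter $p_n=1/(1+cU)$ in the linear case and $p_n=1/2$ otherwise. Then $p_n\to p$. For large $n$ we have $p_n\le1/2$, and the comparator in the lemma has norm at most $U$. Set
$$k=\big\lfloor(1-\varepsilon)(1-\alpha)\ln n/K\big\rfloor,\qquad i_0=\lfloor\nu p_nk\rfloor,\qquad m=i_0+1.$$
The standard estimate for the probability of a type class [5, Chapter 11] gives
$$\mathbb E(m-N)_+\ge\Pr(N=i_0)\ge\frac{e^{-k\,\mathrm{KL}(i_0/k\,\|\,p_n)}}{k+1}=n^{-(1-\varepsilon)(1-\alpha)+o(1)}.$$
The left side of (2) is therefore at least $n^{\alpha+\varepsilon(1-\alpha)-o(1)}$, which exceeds $2n^\alpha$ for large $n$. Lemma 2 yields an interval with $k$ mistakes and $L_I(u)\le i_0/p_n\le\nu k$. Let $\varepsilon\to0$. ∎

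*Proof of Theorem 3.* At mistake $t$, at most $(1+\log_2t)^3\le t^3$ bettors receive a seed. The seeds thus total at most $\sum_t1/(4t^2)<1/2$, and (3) follows from Lemma 1(a).

Since $\|\theta_t\|\le t-1$, the same lemma bounds the total wealth after bet $t$ by $\frac12+\frac{t(t-1)}2\le t^2$. During the first $n$ mistakes, every positive seed is at least $1/(4n^5)$. So the logarithm of the wealth ratio in (1) is at most $\Lambda=7\ln2n$.

Let $k=M_I\ge1$. Choose $j$ with $4^j\le k<4^{j+1}$, and $i$ with $U\le2^i<2U$. Let $\Gamma=2^i$ for the identity and $\Gamma=1$ for clipping. It suffices to show
$$k\le L_I(u)+7U\sqrt k+3\sqrt{\Gamma\Lambda k}.\tag{11}$$
If $i>j$, then $k\le2U\sqrt k$. If $\beta=\sqrt{\Gamma\Lambda/k}$ is at least 1, then $k\le\sqrt{\Gamma\Lambda k}$. In the remaining case, choose $l$ with $\beta/2<2^{-l}\le\beta$. Since $2^{-j-1}<\beta<1$, we have $1\le l\le j+1$, so bettor $(i,j,l)$ belongs to the grid.

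Fewer than $2^j\le\sqrt k$ mistakes precede its first seed. Let $X$ be the sum of $\mu_t$ over the other mistakes of $I$. The second inequality in (1) gives
$$k\le\sqrt k+X+L_I(u)+2^{i+j+1}+2^{i-j-1}k\le X+L_I(u)+7U\sqrt k.$$
If $X\le0$ we are done. Otherwise, summing $(\mu_t+\Gamma)(1-\mu_t)\ge0$ shows that $\sum\mu_t^2\le\Gamma k$. Since $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$, the first inequality in (1) gives $\lambda X-\lambda^2\Gamma k\le\Lambda$. Hence
$$X\le2^l\Gamma\Lambda+2^{-l}k\le3\sqrt{\Gamma\Lambda k},$$
which proves (11). ∎

*Proof of Theorem 4.* Present $k$ orthonormal instances and contradict every prediction. The vector $u=\min\{1,U/\sqrt k\}\sum_tz_t$ has norm at most $U$, and
$$M_I-L_I(u)=\min\{k,U\sqrt k\}.\tag{12}$$
If $U^2\ge\Gamma\ln n$, this proves (a), and the choice $k=\min\{n,\lfloor U^2\rfloor\}$ proves (b).

Assume now that $U^2<\Gamma\ln n$, which implies $U<\ln n$. In Lemma 2 take $c=s=1/\sqrt2$. Take $p=\sqrt2/(U+\sqrt2)$ for a linear learner and $p=1/2$ otherwise. The comparator has norm at most $U$, and $\frac1{2\Gamma}\le p\le\frac2\Gamma$.

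For (b), let $m=1$ and $k=\lfloor\ln n/(8p)\rfloor$. Then $k=\Theta(\Gamma\ln n)$ and $k\le\ln^2n$. Also $\mathbb E(m-N)_+=(1-p)^k\ge e^{-2pk}\ge n^{-1/4}$. So (2) holds for large $n$, and the resulting interval is separable.

For (a), if $k\le24U$ then (12) is at least $k/4$. Otherwise $pk\ge12$. We use the reverse Chernoff bound of [14]: if $p,\varepsilon\in(0,1/2]$ and $\varepsilon^2pk\ge3$, then
$$\Pr\big(N\le(1-\varepsilon)pk\big)\ge e^{-9\varepsilon^2pk}.$$
Define $\varepsilon$ by $\varepsilon^2pk=\min\{pk/4,\ \delta\ln n/20\}$, which meets these conditions for large $n$. With $m=(1-\varepsilon/2)pk$,
$$\mathbb E(m-N)_+\ge\frac{\varepsilon pk}2\,n^{-9\delta/20}\ge\frac{\sqrt{3pk}}2\,n^{-9\delta/20}.$$
Using $\lfloor n/k\rfloor\ge n/(2k)$, $k\le n^{1-\delta}$ and $p\ge1/(2\ln n)$, the left side of (2) is at least $0.3\,n^{1/2+\delta/20}/\sqrt{2\ln n}$. This exceeds $C\sqrt n$ for large $n$. The interval given by Lemma 2 then satisfies
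$$M_I-L_I(u)>k-\frac mp=\frac{\varepsilon k}2\ge\min\Big\{\frac k4,\sqrt{\frac{\delta\,\Gamma k\ln n}{160}}\Big\}.$$
Since $U^2<\Gamma\ln n$, this proves (a). ∎

## References

[1] V. Aggarwal. Parameter-free interval-dynamic regret under heavy-tailed noise. arXiv:2610.02258, 2026.

[2] H. D. Block and S. A. Levin. On the boundedness of an iterative procedure for solving a system of linear inequalities. *Proceedings of the AMS*, 26, 1970.

[3] G. Cavallanti, N. Cesa-Bianchi, and C. Gentile. Tracking the best hyperplane with a simple budget Perceptron. *Machine Learning*, 69, 2007.

[4] N. Cesa-Bianchi, A. Conconi, and C. Gentile. A second-order Perceptron algorithm. *SIAM Journal on Computing*, 34(3), 2005.

[5] T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, second edition, 2006.

[6] J. C. Cox, S. A. Ross, and M. Rubinstein. Option pricing: a simplified approach. *Journal of Financial Economics*, 7, 1979.

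[7] K. Crammer, A. Kulesza, and M. Dredze. Adaptive regularization of weight vectors. *NIPS*, 2009.

[8] A. Cutkosky. Combining online learning guarantees. *COLT*, 2019.

[9] W. Czerwiński, D. Dadush, E. Ergen, A. Ghosh, S. Lasota, and Ł. Orlikowski. Greedy vector balancing. arXiv:2606.17991, 2026.

[10] A. Daniely, A. Gonen, and S. Shalev-Shwartz. Strongly adaptive online learning. *ICML*, 2015.

[11] M. Herbster and M. K. Warmuth. Tracking the best expert. *Machine Learning*, 32, 1998.

[12] K.-S. Jun, F. Orabona, S. Wright, and R. Willett. Improved strongly adaptive online learning using coin betting. *AISTATS*, 2017.

[13] M. Kapralov and R. Panigrahy. Prediction strategies without loss. *NIPS*, 2011.

[14] P. Klein and N. E. Young. On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. *SIAM Journal on Computing*, 44(4), 2015.

[15] G. Lorden. Procedures for reacting to a change in distribution. *Annals of Mathematical Statistics*, 42, 1971.

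[16] Y. Makarychev, N. S. Manoj, and M. Ovsiankin. Streaming algorithms for ellipsoidal approximation of convex polytopes. *COLT*, 2022.

[17] F. Orabona and K. Crammer. New adaptive algorithms for online classification. *NIPS*, 2010.

[18] F. Orabona and D. Pál. Coin betting and parameter-free online learning. *NIPS*, 2016.

[19] J. Shin, A. Ramdas, and A. Rinaldo. E-detectors: a nonparametric framework for sequential change detection. arXiv:2203.03532, 2022.

[20] V. Vovk, A. Takemura, and G. Shafer. Defensive forecasting. *AISTATS*, 2005.

[21] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.
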